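# NONSMOOTH ANALYSIS OF FUNCTIONS CONSTANT ON EQUIDISTANT FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sendov expressed the proximal, regular, approximate, horizon and Clarke subdifferentials of a Lorentz invariant function through those of a symmetric function of two variables. We extend these formulae to settings with no spectral decomposition. Let two complete Riemannian manifolds be mapped onto the same metric space by *submetries*, that is, by quotient maps with equidistant fibers, and pull back an arbitrary extended-real function to both. The regular and proximal formulae always hold. The other three hold, for all functions and in both directions, if and only if all fibers are manifolds. In particular, all five hold for any two compact groups of isometries with isometric orbit spaces. For finite-dimensional Fan–Theobald–von Neumann systems we show that the usual formula for the approximate subdifferential can fail, and we prove an exact replacement.

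**Key words and phrases:** nonsmooth analysis, subdifferential, invariant function, orbit space, submetry, Lorentz cone.

**AMS Subject Classification.** Primary 49J52; Secondary 53C23, 58C20.

## 1. Introduction and notation

A function on $\mathbb R^n\times\mathbb R$ that is invariant under orthogonal transformations of its first argument factors as $f\circ\beta$, where $f$ is symmetric on $\mathbb R^2$ and $\beta(x,t)=(t+\|x\|,t-\|x\|)/\sqrt2$. The main results of Sendov [12, Theorems 8.5, 9.1 and 10.2] amount to the formula

$$\partial^\#(f\circ\beta)(x,t)=\Big\{\Big(\frac{a-b}{\sqrt2}z,\frac{a+b}{\sqrt2}\Big)\ \Big|\ (a,b)\in\partial^\#f(\beta(x,t)),\ \|z\|=1,\ x=\|x\|z\Big\}.\tag{1.1}$$

Here $\partial^\#$ is the proximal, regular, approximate or horizon subdifferential or, for lower semicontinuous $f$, the Clarke subdifferential.

Formulae of this kind go back to Lewis [6] for eigenvalues and to Lewis and Sendov [7] for singular values. Lourenço and Takeda [8] extended them to Euclidean Jordan algebras. The most general version known to us is that of Bùi, Bùi and Clason [1] for spectral decomposition systems. In all these settings the possible spectra form a convex cone in a Euclidean space. That already excludes functions of two vectors invariant under a simultaneous rotation (Example 7.2). For general Lie groups, Josz [4] shows that subgradients of invariant functions are normal to the orbits. Our aim is to identify the subgradients, and to find the conditions under which (1.1) extends.

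Let $M$ be a complete, connected, smooth Riemannian manifold, for instance a Euclidean space. A map $P$ from $M$ onto a metric space $B$ is a *submetry* if

$$d(x,P^{-1}(p))=d(P(x),p)\quad\text{for all }x\in M,\ p\in B.\tag{1.2}$$

It is *transnormal* if its fibers are topological manifolds, whose components may have different dimensions. The orbit map of a closed group of isometries is a transnormal submetry.

Unless stated otherwise, $P:M\to B$ and $Q:M'\to B$ are submetries from two such manifolds, $\varphi:B\to[-\infty,+\infty]$ is arbitrary, and

$$g=\varphi\circ P,\qquad f=\varphi\circ Q.$$

We fix $x\in M$ and $w\in M'$ with $P(x)=Q(w)=p$ and $\varphi(p)$ finite. Subdifferentials are computed in charts, and covectors are identified with vectors. For $y\in T_xM$ we write $c_y(t)=\exp_x(ty)$, which is $x+ty$ in the Euclidean case.

Let $N_x$ and $N_w$ be the regular normal cones to the fibers through $x$ and $w$. We write $y\sim\gamma$ if $y\in N_x$, $\gamma\in N_w$ and

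$$P(c_y(t))=Q(c_\gamma(t))\quad\text{for all small }t\ge0.$$

The same notation is used at any two points with a common image. The *decomposition map* is

$$\mathcal D(A)=\{y\in N_x\mid y\sim\gamma\text{ for some }\gamma\in A\}.$$

It does not depend on $\varphi$. The general form of (1.1) is

$$\partial^\#g(x)=\mathcal D\big(\partial^\#f(w)\big).\tag{1.3}$$

We prove the following.

(i) For regular and proximal subgradients, (1.3) holds for all submetries (Theorem 4.1). Conversely, a continuous map $P$ that admits any length-preserving formula of this kind for regular subgradients is a submetry (Theorem 4.2).

(ii) For approximate, horizon and Clarke subgradients, (1.3) holds when $P$ and $Q$ are transnormal (Theorems 5.2 and 6.1). Each of the three formulae fails for some continuous $\varphi$ if $P$ is not transnormal (Theorem 6.3).

(iii) Every finite-dimensional Fan–Theobald–von Neumann system, transnormal or not, has exact formulae for proximal, regular, approximate and horizon subgradients (Theorem 8.2).

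Results (i) and (ii) contain (1.1), the transfer formulae of [8], and [1, Theorem 4.2]; see Example 7.2 and Note 8.4. They also cover arbitrary compact groups and singular Riemannian foliations with closed leaves.

The geometric input is the structure theory of Kapovitch and Lytchak [5]. The use of distances to transfer subgradients follows [2] and [1], and the passage through epigraphs follows [1]. Lemma 3.3 is a variant of Mendes's observation [9] that convexity of a union of fibers can be detected in the quotient.

## 2. Normal vectors and submetries

Let $x\in S\subseteq M$. A vector $y\in T_xM$ is a *regular normal* to $S$ if $\langle y,h\rangle\le o(\|h\|)$ as $h\to0$ with $\exp_xh\in S$. It is a *proximal normal* if the same holds with $O(\|h\|^2)$. Denote the distance to $S$ by $d_S$. The next lemma is standard in Euclidean space.

**Lemma 2.1.** *The vector $y$ is a regular normal to $S$ if and only if $d_S(c_y(t))=t\|y\|+o(t)$ as $t\downarrow0$. It is a proximal normal if and only if $d_S(c_y(t))=t\|y\|$ for all small $t>0$.*

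*Proof.* Assume $y\ne0$. We have $d_S(c_y(t))\le t\|y\|$, so only the points $\exp_xh$ with $\|h\|\le2t\|y\|$ matter. On this ball $\exp_x$ changes distances by a factor $1+o(1)$. Hence

$$\liminf_{t\downarrow0}d_S(c_y(t))/t=d_K(y),$$

where $K$ is the contingent cone to $S$ at $x$. This equals $\|y\|$ exactly when $y$ is polar to $K$, that is, when $y$ is a regular normal.

For small $t$, the function $\rho(h)=d(c_y(t),\exp_xh)^2$ is smooth on the same ball. Its gradient at $0$ is $-2ty$, and its Hessian lies between $I$ and $3I$. Therefore

$$\tfrac12\|h\|^2-2t\langle y,h\rangle\le\rho(h)-t^2\|y\|^2\le\tfrac32\|h\|^2-2t\langle y,h\rangle .$$

The two inequalities give the two directions of the second claim. □

We quote the following facts from [5, Theorem 1.1 and Propositions 3.1, 3.3].

**Proposition 2.2.** *Let $L$ be the fiber of $P$ through $x$.*

(i) *The set $L$ has positive reach. In particular, for $y\in N_x$ and small $s>0$, the path $c_y|_{[0,s]}$ is the only shortest path from $L$ to $c_y(s)$.*

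(ii) *The space $B$ is locally an Alexandrov space with curvature bounded below. In particular, it has a tangent cone $T_pB$, and constant-speed shortest paths with the same initial vector agree on their common domain.*

(iii) *The map $D_xP:T_xM\to T_pB$, which sends $y$ to the initial vector of $P\circ c_y$, is a positively homogeneous submetry.*

Write $|\xi|$ for the distance from $\xi\in T_pB$ to the vertex. Then $|D_xP(y)|=\lim_{t\downarrow0}d_L(c_y(t))/t\le\|y\|$, and Lemma 2.1 gives

$$N_x=\{y\in T_xM\mid |D_xP(y)|=\|y\|\}.\tag{2.1}$$

By [5, Propositions 6.1 and 12.5], $P$ is transnormal if and only if every $N_x$ is a linear subspace.

**Proposition 2.3.** *Let $P$ and $Q$ be transnormal.*

(i) *A geodesic that is normal to a fiber at one time is normal to the fibers at all times.*

(ii) *If $y\sim\gamma$, then $P\circ c_y=Q\circ c_\gamma$ on all of $\mathbb R$.*

(iii) *If $y_k\in N_{x_k}$ and $(x_k,y_k)\to(x,y)$, then $y\in N_x$.*

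*Proof.* Part (i) is [5, Theorem 1.9]. Part (ii) for $t\ge0$ is [5, Proposition 12.7]. Applying that result to the reversed geodesics, starting at time $1$, covers $t<0$.

In (iii) we may assume that all vectors have length one. By [5, Propositions 12.5 and 3.2], the curves $P\circ c_{y_k}$ are quasigeodesics. A limit of quasigeodesics in a fixed Alexandrov space is a quasigeodesic, and so has unit speed [10, Section 5.1]. Thus $P\circ c_y$ has unit speed near $0$. By (2.1), $c_y'(t)$ is normal for almost every small $t$, and (i) gives $y\in N_x$. □

## 3. The decomposition map

The statements of this section remain true when $P$ and $Q$ are exchanged.

**Lemma 3.1.**

(i) *For $y\in N_x$ and $\gamma\in N_w$, we have $y\sim\gamma$ if and only if $D_xP(y)=D_wQ(\gamma)$. In that case $\|y\|=\|\gamma\|$.*

(ii) *If $y\sim\gamma$ and $\gamma'\in N_w$, there is $y'\in N_x$ with $y'\sim\gamma'$ and $\langle y,y'\rangle\ge\langle\gamma,\gamma'\rangle$.*

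*Proof.* (i) By Proposition 2.2(i), the curves $P\circ c_y$ and $Q\circ c_\gamma$ are initially shortest paths, with speeds $\|y\|$ and $\|\gamma\|$. Now apply Proposition 2.2(ii).

(ii) Put $\xi=D_xP(y)=D_wQ(\gamma)$ and $\eta=D_wQ(\gamma')$. By Proposition 2.2(iii), for each $s>0$ there is $z_s\in T_xM$ with $D_xP(z_s)=\eta$ and

$$\|z_s-sy\|=d(\eta,s\xi)\le\|\gamma'-s\gamma\|.$$

Square this inequality. Since $\|z_s\|\ge|\eta|=\|\gamma'\|$ and $\|y\|=\|\gamma\|$, we get $\langle y,z_s\rangle\ge\langle\gamma,\gamma'\rangle$.

Let $y'$ be a cluster point of $z_s$ as $s\downarrow0$. It satisfies the required inequality, and also $D_xP(y')=\eta$ and $\|y'\|\le|\eta|$. Hence $y'\in N_x$ by (2.1), and $y'\sim\gamma'$ by (i). □

Taking $y=0$ and $\gamma=0$ shows that every normal vector at either point is related to a normal vector at the other.

**Definition 3.2.** Sets $A$ and $A'$ *correspond* if $A\subseteq N_x$, $A'\subseteq N_w$, and

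$$y\in A\iff\gamma\in A'\qquad\text{whenever }y\sim\gamma.$$

Corresponding sets satisfy $A=\mathcal D(A')$, and the same identity with $P$ and $Q$ exchanged. Denote the support function of $A$ by $\sigma_A$.

**Lemma 3.3.** *Suppose that $A$ and $A'$ correspond.*

(i) *If $y\sim\gamma$, then $\sigma_A(y)=\sigma_{A'}(\gamma)$.*

(ii) *If $N_x$ and $N_w$ are subspaces, then $\operatorname{cl}\operatorname{conv}A$ and $\operatorname{cl}\operatorname{conv}A'$ correspond.*

*Proof.* (i) For $\gamma'\in A'$, the vector $y'$ of Lemma 3.1(ii) belongs to $A$. So $\sigma_A(y)\ge\sigma_{A'}(\gamma)$, and symmetry gives equality.

(ii) Let $y\sim\gamma$ and $y\in\operatorname{cl}\operatorname{conv}A$. For any $\gamma'\in N_w$, choose $y'$ as in Lemma 3.1(ii). Then

$$\langle\gamma,\gamma'\rangle\le\langle y,y'\rangle\le\sigma_A(y')=\sigma_{A'}(\gamma').$$

Separation in the subspace $N_w$ gives $\gamma\in\operatorname{cl}\operatorname{conv}A'$. The converse is symmetric. □

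## 4. The regular and proximal subdifferentials

A vector $y$ belongs to the *regular subdifferential* $\hat\partial g(x)$ if

$$g(\exp_xh)\ge g(x)+\langle y,h\rangle+o(\|h\|).$$

Replacing the error by $O(\|h\|^2)$ defines the *proximal subdifferential* $\partial_pg(x)$. Equivalently, $(y,-1)$ is a regular, respectively proximal, normal to $\operatorname{epi}g$ at $(x,g(x))$; see [11, Theorem 8.9 and Proposition 8.46].

**Theorem 4.1.** *For any submetries $P$ and $Q$, the sets $\hat\partial g(x)$ and $\hat\partial f(w)$ correspond, and so do the proximal subdifferentials. In particular,*

$$\hat\partial g(x)=\mathcal D(\hat\partial f(w)),\qquad\partial_pg(x)=\mathcal D(\partial_pf(w)).$$

*Proof.* Since $g$ and $f$ are constant on fibers, their regular subgradients lie in $N_x$ and $N_w$. Give $M\times\mathbb R$ and $B\times\mathbb R$ the product metrics. By (1.2),

$$d_{\operatorname{epi}g}(z,\alpha)=d_{\operatorname{epi}\varphi}(P(z),\alpha),\tag{4.1}$$

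and likewise for $f$. Thus, if $y\sim\gamma$, then for small $t>0$

$$d_{\operatorname{epi}g}\big(c_y(t),\varphi(p)-t\big)=d_{\operatorname{epi}f}\big(c_\gamma(t),\varphi(p)-t\big).$$

The vectors $(y,-1)$ and $(\gamma,-1)$ have equal lengths. By Lemma 2.1, one is a regular (or proximal) normal to its epigraph exactly when the other is. □

Formula (1.3), like (1.1), preserves lengths of subgradients. This property alone forces (1.2).

**Theorem 4.2.** *Let $Q$ be a submetry, and assume only that $P:M\to B$ is continuous. Suppose that for every $1$-Lipschitz $\varphi$ and every $x$, each vector in $\hat\partial(\varphi\circ P)(x)$ has the length of some regular subgradient of $\varphi\circ Q$ at a point over $P(x)$. Then $P$ is a submetry.*

*Proof.* Fix $q\in B$, and put $\varphi=d(q,\cdot)$ and $L=P^{-1}(q)$. The function $f$ is the distance to $Q^{-1}(q)$. Its regular subgradients have length at most one. Off that fiber they have length exactly one, because $f$ decreases at unit rate along a shortest path to it. Hence the regular subgradients of $g$ have length at most one, and exactly one off the closed set $L$. By [11, Theorem 9.13], applied in normal coordinates, $g$ is $1$-Lipschitz. So $g\le d_L$.

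Let $x\in M$ and $0<\theta<1$. The function $g+\theta d(x,\cdot)$ attains its minimum at some $z$. By the sum rule [11, Exercise 10.10], some limit of regular subgradients of $g$, at points tending to $z$, has length at most $\theta$. This forces $z\in L$, and then $\theta d(x,z)\le g(x)$. Thus $L\neq\emptyset$, and letting $\theta\uparrow1$ gives $d_L\le g$. □

## 5. The approximate and horizon subdifferentials

Consider sequences $x_k\to x$ with $g(x_k)\to g(x)$, and $y_k\in\hat\partial g(x_k)$. The limits of $y_k$ form the *approximate* (or limiting) *subdifferential* $\partial g(x)$. The limits of $t_ky_k$ with $t_k\downarrow0$, together with $0$, form the *horizon subdifferential* $\partial^\infty g(x)$.

Compactness would show that an approximate subgradient of $f$ is related to *some* approximate subgradient of $g$. Formula (1.3) requires reaching *every* related vector, and in general there is no group to move one to another. The next lemma achieves this by lifting geodesics at a positive time and following them backwards.

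**Lemma 5.1.** *Let $P$ and $Q$ be transnormal. Suppose that $\gamma_k\in N_{w_k}$, $(w_k,\gamma_k)\to(w,\gamma)$ and $y\sim\gamma$. Then there are $(x_k,y_k)\to(x,y)$ with $P(x_k)=Q(w_k)$ and $y_k\sim\gamma_k$.*

*Proof.* Let $L$ be the fiber through $x$. Take $s>0$ as in Proposition 2.2(i), and put $z=c_y(s)$. Then $P(z)=Q(c_\gamma(s))$. Since $c_{\gamma_k}(s)\to c_\gamma(s)$, property (1.2) gives points $z_k\to z$ with $P(z_k)=Q(c_{\gamma_k}(s))$.

The vector $c_{\gamma_k}'(s)$ is normal by Proposition 2.3(i). Choose a normal vector at $z_k$ related to it, and let $c_k$ be the geodesic with that velocity at time $s$. By Proposition 2.3, $c_k$ is normal at all times and $P\circ c_k=Q\circ c_{\gamma_k}$ on $\mathbb R$. So $x_k=c_k(0)$ and $y_k=c_k'(0)$ satisfy $P(x_k)=Q(w_k)$ and $y_k\sim\gamma_k$.

We have $c_k(s)\to z$, and the speeds $\|\gamma_k\|$ tend to $\|y\|$. Hence every subsequence of $c_k$ has a further subsequence converging, with its velocities, to a geodesic $c$ of speed $\|y\|$. This geodesic has $c(0)\in L$ and $c(s)=z$. Its length on $[0,s]$ is $s\|y\|=d_L(z)$, so $c=c_y$ by the choice of $s$. Therefore $(x_k,y_k)\to(x,y)$. □

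**Theorem 5.2.** *If $P$ and $Q$ are transnormal, the sets $\partial g(x)$ and $\partial f(w)$ correspond, and so do the horizon subdifferentials. In particular,*

$$\partial g(x)=\mathcal D(\partial f(w)),\qquad\partial^\infty g(x)=\mathcal D(\partial^\infty f(w)).$$

*Proof.* All four sets consist of normal vectors, by Proposition 2.3(iii). Let $y\sim\gamma$.

Suppose $\gamma\in\partial f(w)$. Choose $w_k\to w$ and $\gamma_k\in\hat\partial f(w_k)$ with $f(w_k)\to f(w)$ and $\gamma_k\to\gamma$. Take $(x_k,y_k)$ from Lemma 5.1. Then $g(x_k)=f(w_k)\to g(x)$, and $y_k\in\hat\partial g(x_k)$ by Theorem 4.1. Thus $y\in\partial g(x)$.

Suppose $0\ne\gamma\in\partial^\infty f(w)$, with $t_k\gamma_k\to\gamma$ as in the definition. Apply Lemma 5.1 to $t_k\gamma_k$. The resulting vectors satisfy $y_k/t_k\sim\gamma_k$, so $y_k/t_k\in\hat\partial g(x_k)$ and $y\in\partial^\infty g(x)$. If $\gamma=0$, then $y=0$.

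Exchanging $P$ and $Q$ gives the reverse implications. □

## 6. Clarke subgradients

The *normal cone* $N_S$ of a set $S$ is the approximate subdifferential of its indicator function. As in [12, Section 10], the *Clarke subdifferential* is

$$\partial^cg(x)=\{y\mid(y,-1)\in\operatorname{cl}\operatorname{conv}N_{\operatorname{epi}g}(x,g(x))\}.$$

It contains $\partial g(x)$. With this definition, the next theorem needs no semicontinuity.

**Theorem 6.1.** *If $P$ and $Q$ are transnormal, the sets $\partial^cg(x)$ and $\partial^cf(w)$ correspond. In particular,*

$$\partial^cg(x)=\mathcal D(\partial^cf(w)).$$

*Proof.* The maps $P\times\mathrm{id}$ and $Q\times\mathrm{id}$ are transnormal submetries onto $B\times\mathbb R$. Their normal spaces are $N_x\times\mathbb R$ and $N_w\times\mathbb R$, and $(y,r)\sim(\gamma,r')$ means that $y\sim\gamma$ and $r=r'$.

Apply Theorem 5.2 to the indicator function of $\operatorname{epi}\varphi$. It shows that $N_{\operatorname{epi}g}(x,g(x))$ and $N_{\operatorname{epi}f}(w,f(w))$ correspond. By Lemma 3.3(ii), their closed convex hulls correspond too. Now take $r=r'=-1$. □

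For a locally Lipschitz function, the Clarke directional derivative $g^\circ(x;\cdot)$ is the support function of $\partial^cg(x)$. Lemma 3.3(i) therefore gives the following counterpart of [12, Theorem 6.2].

**Corollary 6.2.** *Let $P$ and $Q$ be transnormal, and let $g$ and $f$ be locally Lipschitz. If $y\sim\gamma$ and $a\perp N_x$, then $g^\circ(x;y+a)=f^\circ(w;\gamma)$.*

Transnormality cannot be weakened in Theorems 5.2 and 6.1.

**Theorem 6.3.** *Let $\partial^\#$ be one of $\partial$, $\partial^\infty$, $\partial^c$. If (1.3) holds for all continuous real-valued $\varphi$ and all $x,w$ with $P(x)=Q(w)$, then $P$ is transnormal.*

*Proof.* Let $y\in N_x$ be a unit vector and let $L$ be the fiber through $x$. We have $-d_L\ge-d(x,\cdot)$, with equality at $c_y(t)$ for small $t>0$. There the right side is smooth, with gradient $-c_y'(t)$. Consequently

$$-c_y'(t)\in\hat\partial(-d_L)(c_y(t)),\qquad-\frac{c_y'(t)}{2\sqrt t}\in\hat\partial\big(-\sqrt{d_L}\big)(c_y(t)).$$

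Letting $t\downarrow0$, we find

$$-y\in\partial(-d_L)(x)\subseteq\partial^c(-d_L)(x),\qquad-y\in\partial^\infty\big(-\sqrt{d_L}\big)(x).$$

Since $d_L=d(p,\cdot)\circ P$, formula (1.3) applies and gives $-y\in N_x$. Thus each convex cone $N_x$ is a subspace. □

## 7. Functions invariant under a group

Let $G_x$ denote the stabilizer of $x$ in a group $G$ of isometries. It acts linearly on $T_xM$.

**Corollary 7.1.** *Let $G$ and $H$ be closed groups of isometries of $M$ and $M'$, with orbit spaces identified by an isometry. Then (1.3) holds for all five subdifferentials, and $\mathcal D(\{\gamma\})$ is a single $G_x$-orbit for each $\gamma\in N_w$.*

*If $M'$ is a totally geodesic submanifold of $M$ and the inclusion induces the isometry, then for every $G$-invariant $g$ that is finite at $x\in M'$,*

$$\partial^\#g(x)=G_x\cdot\partial^\#(g|_{M'})(x).$$

*Proof.* Both orbit maps are transnormal submetries, so (1.3) holds. The set $\mathcal D(\{\gamma\})$ is nonempty and $G_x$-invariant. If it contains $y$ and $y'$, then for small $s>0$ some $U\in G$ sends $c_y(s)$ to $c_{y'}(s)$. By the uniqueness in Proposition 2.2(i), $U$ sends $c_y$ to $c_{y'}$. So $U\in G_x$ and $Uy=y'$.

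In the second situation take $w=x$. Then $Q=P|_{M'}$ and $c_\gamma$ is a geodesic of both manifolds, so (2.1) gives $\gamma\sim\gamma$. □

**Example 7.2** (several Lorentz variables). Let $n\ge m$, and let $g$ on $\mathbb R^{n\times m}\times\mathbb R^m$ satisfy $g(UX,t)=g(X,t)$ for all $U\in O(n)$. For $Z\in\mathbb R^{m\times m}$ put $f(Z,t)=g(JZ,t)$, where $J$ is any $n\times m$ matrix with $J^TJ=I$.

Every orbit meets the image of $(Z,t)\mapsto(JZ,t)$. Moreover,

$$\max_{U\in O(n)}\langle JZ,UJZ'\rangle=\max_{U\in O(m)}\langle Z,UZ'\rangle,$$

since both sides equal the nuclear norm of $Z'Z^T$. So the orbit spaces are isometric. When $Z^TZ=X^TX$, Corollary 7.1 gives

$$\partial^\#g(X,t)=\{(J\Gamma,r)\mid(\Gamma,r)\in\partial^\#f(Z,t),\ J^TJ=I,\ JZ=X\}.$$

For $m=1$, the coordinates $(t+Z,t-Z)/\sqrt2$ turn this into (1.1).

For $m\ge2$, fix $t$ and consider the orbits of the matrices with columns $(e_1,0,\dots,0)$ and $(0,e_1,0,\dots,0)$. For every unit vector $e$, the orbit of $\frac12(e_1,e,0,\dots,0)$ is a midpoint between them. Different values of $\langle e_1,e\rangle$ give different midpoints. The orbit space is therefore not isometric to a subset of a Euclidean space, and this example lies outside [1] and [8].

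## 8. Fan–Theobald–von Neumann systems

Let $V$ and $W$ be Euclidean spaces. Following Gowda [3], a map $\lambda:V\to W$ with range $C$ defines a *Fan–Theobald–von Neumann system* if $\|\lambda(x)\|=\|x\|$ and

$$\max\{\langle x,z\rangle\mid\lambda(z)=c\}=\langle\lambda(x),c\rangle\quad\text{for all }x\in V,\ c\in C.\tag{8.1}$$

Equivalently, $\lambda$ is a norm-preserving submetry onto $C$. Such a map is proper and positively homogeneous, and it sends shortest segments between fibers to segments. Hence $C$ is a closed convex cone. We may assume that it spans $W$.

Call a linear isometry $\Lambda:W\to V$ a *frame* if $\lambda(\Lambda c)=c$ for all $c\in C$. The frames form a compact set. Put

$$\mathcal F(x)=\{\Lambda\text{ a frame}\mid\Lambda\lambda(x)=x\},\qquad T(c)=\mathbb R_+(C-c).$$

**Lemma 8.1.** *The set $\mathcal F(x)$ is nonempty. Every $y\in N_x$ equals $\Lambda\gamma$ for some $\Lambda\in\mathcal F(x)$ and $\gamma\in T(\lambda(x))$.*

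*Proof.* Put $q=\lambda(x)$, and suppose first that $q\in\operatorname{int}C$. For each $c\in C$ choose a maximizer $z_c$ in (8.1). Necessarily $z_q=x$. Given $c_1,c_2\in C$, take $R>0$ so large that $c_3=Rq-c_1-c_2\in C$, and let $z=z_{c_1}+z_{c_2}+z_{c_3}$. Then $\langle x,z\rangle=R\|q\|^2$, so

$$R^2\|q\|^2\le\|z\|^2=\sum_{i,j}\langle z_{c_i},z_{c_j}\rangle\le\sum_{i,j}\langle c_i,c_j\rangle=R^2\|q\|^2.$$

Equality must hold in each term. Thus $c\mapsto z_c$ preserves inner products and extends to a frame in $\mathcal F(x)$. By (1.2), every point is a limit of points over $\operatorname{int}C$, and compactness gives the first claim.

Let $y\in N_x$. Take $s>0$ as in Proposition 2.2(i), and $\Lambda\in\mathcal F(x+sy)$. The point $\Lambda q$ lies in the fiber of $x$, at distance $\|\lambda(x+sy)-q\|$ from $x+sy$. It is therefore a nearest point of that fiber, so $\Lambda q=x$. Now put $\gamma=(\lambda(x+sy)-q)/s$. □

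Extend $\varphi:C\to[-\infty,+\infty]$ by $+\infty$ outside $C$, and define the *inward* subdifferentials

$$\hat\partial_C\varphi(c)=\hat\partial\varphi(c)\cap T(c),\qquad\partial_{p,C}\varphi(c)=\partial_p\varphi(c)\cap T(c).$$

Define $\partial_C\varphi$ and $\partial_C^\infty\varphi$ from $\hat\partial_C\varphi$ by the limits of Section 5. Their elements need not lie in $T(c)$.

**Theorem 8.2.** *In every finite-dimensional Fan–Theobald–von Neumann system, if $\varphi(\lambda(x))$ is finite, then*

$$\partial^\#(\varphi\circ\lambda)(x)=\{\Lambda\gamma\mid\Lambda\in\mathcal F(x),\ \gamma\in\partial_C^\#\varphi(\lambda(x))\}$$

*for the proximal, regular, approximate and horizon subdifferentials.*

*Proof.* Put $g=\varphi\circ\lambda$ and $q=\lambda(x)$.

**Regular and proximal subgradients.** If $\Lambda\in\mathcal F(x)$ and $\gamma\in T(q)$, then $\lambda(x+t\Lambda\gamma)=q+t\gamma$ for small $t\ge0$. By (4.1),

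$$d_{\operatorname{epi}g}\big(x+t\Lambda\gamma,\varphi(q)-t\big)=d_{\operatorname{epi}\varphi}\big(q+t\gamma,\varphi(q)-t\big).$$

Lemma 2.1 shows that $\Lambda\gamma$ is a regular (or proximal) subgradient of $g$ exactly when $\gamma$ is one of $\varphi$. Every regular subgradient of $g$ lies in $N_x$, so it has this form by Lemma 8.1.

**Approximate and horizon subgradients.** Let $x_k$ and $y_k$ be sequences defining $y\in\partial g(x)$. Write $y_k=\Lambda_k\gamma_k$ with $\Lambda_k\in\mathcal F(x_k)$ and $\gamma_k\in\hat\partial_C\varphi(\lambda(x_k))$. Along a subsequence, $\Lambda_k\to\Lambda\in\mathcal F(x)$ and $\gamma_k\to\gamma\in\partial_C\varphi(q)$. Then $y=\Lambda\gamma$.

Conversely, let $q_k$ and $\gamma_k$ be sequences defining $\gamma\in\partial_C\varphi(q)$, and let $\Lambda\in\mathcal F(x)$. Put $x_k=\Lambda q_k$. Then $x_k\to x$, $g(x_k)=\varphi(q_k)\to g(x)$ and $\Lambda\in\mathcal F(x_k)$. Hence $\Lambda\gamma_k\in\hat\partial g(x_k)$, and $\Lambda\gamma\in\partial g(x)$.

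For horizon subgradients, take the same limits with $t_ky_k$ and $t_k\gamma_k$. □

**Example 8.3.** We use a conical version of a familiar non-transnormal submetry, the distance to half a great circle in the sphere; compare [5, Section 6]. In $\mathbb R^3$ let $K=\{x_2\ge0,\ x_3=0\}$, with polar cone $K^-=\{x_1=0,\ x_2\le0\}$. Let $\lambda(x)$ be the pair of norms of the projections of $x$ onto $K$ and $K^-$.

Every $x$ equals $\lambda_1(x)u+\lambda_2(x)u'$ for orthonormal vectors $u\in K$, $u'\in K^-$. If a projection vanishes, we take $u=e_1$ or $u'=e_3$ respectively. Polarity gives the upper bound in (8.1), and $z=c_1u+c_2u'$ attains it. So this is a Fan–Theobald–von Neumann system with $C=\mathbb R^2_+$.

Take $Q(a,b)=(|a|,|b|)$, $\varphi(a,b)=-b$, $x=e_1$ and $w=(1,0)$. Then

$$g(x)=-\sqrt{\min(x_2,0)^2+x_3^2},\qquad f(a,b)=-|b|,\qquad\partial f(w)=\{(0,\pm1)\}.$$

Let $S$ be the half circle of unit vectors in $K^-$. Formula (1.3) would give $S$. Applying all frames in $\mathcal F(e_1)$ to $\partial f(w)$, as in (1.1), would give $S\cup(-S)$. Direct differentiation gives $\partial g(e_1)=-S$. This agrees with Theorem 8.2, since $\partial_C\varphi(1,0)=\{(0,-1)\}$.

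**Note 8.4.** A *spectral decomposition system* [1, Definition 2.1] consists of maps $\lambda:V\to W$ and $\tau:W\to W$, linear isometries $\Lambda_a:W\to V$, and a set $\mathcal S\subseteq O(W)$, such that:

- $\tau$ is $\mathcal S$-invariant, and each $v\in W$ equals $s\tau(v)$ for some $s\in\mathcal S$;
- $\lambda\circ\Lambda_a=\tau$ for all $a$, and each $x$ equals $\Lambda_a\lambda(x)$ for some $a$;
- $\langle x,z\rangle\le\langle\lambda(x),\lambda(z)\rangle$ for all $x,z$.

Here $C=\lambda(V)$ need not span $W$. Both maps are nonexpansive with range $C$, and $\tau$ is the identity on $C$. The points $\Lambda_ac$ and $sc$ realize the distances in (1.2), so $P=\lambda$ and $Q=\tau$ are submetries. The fibers of $\tau$ are the orbits of the compact group generated by $\mathcal S$, so $\tau$ is transnormal.

Put $w=\lambda(x)$. If $\Lambda_aw=x$, then $\lambda(x+t\Lambda_a\gamma)=\tau(w+t\gamma)$ for all $t$ and $\gamma$. By (2.1), $\Lambda_a\gamma\in N_x$ exactly when $\gamma\in N_w$, and in that case $\Lambda_a\gamma\sim\gamma$. The last paragraph of the proof of Lemma 8.1, with the maps $\Lambda_a$ as frames, shows that every vector of $N_x$ arises in this way.

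Hence $N_x=-N_x$, and $\lambda$ is transnormal. The correspondences of Sections 4–6 now read

$$\partial^\#g(x)=\{\Lambda_a\gamma\mid\gamma\in\partial^\#f(\lambda(x)),\ \Lambda_a\lambda(x)=x\}.$$

This contains [1, Theorem 4.2] and, by [1, Example 2.9], the transfer formulae of [8].
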